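# Classification of Large-Alphabet Sources with Memory: Exact Thresholds for Homogeneous Lookup-Table Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is given training text from two unknown sources and must attribute a third text to one of them. For memoryless homogeneous sources, whose probabilities are all of the same order, Kelly, Wagner, Tularak and Viswanath showed that texts of length $n$ suffice on an alphabet of size $\Theta(n^\alpha)$ exactly when $\alpha<2$. We determine the threshold for homogeneous Markov sources whose transition probabilities are an arbitrary function of a fixed number of unknown lookup tables. Each table takes boundedly many values and reads a prescribed set of recent symbols. If these sets are $S_1,\dots,S_m$ in decreasing order of size, universally consistent classification is possible if and only if
$$\alpha<\frac{2}{\min_j\big(|S_1\cup\dots\cup S_j|+|S_{j+1}|\big)},\qquad S_{m+1}=\emptyset .$$
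We also find the exact threshold for every polynomial relation between the training and test lengths, and show that the trade-off between them can be discontinuous. One test, which uses exhaustive search, attains all of these thresholds without knowing the sets. For inhomogeneous, geometrically mixing sources that some function of such tables can tell apart, we give upper and lower bounds when the lengths are comparable. The bounds meet for two broad families of models.

## I. Introduction

Consider two collections of text on different topics, and a new document that belongs to one of them. The vocabulary is so large that most words are seen a few times or not at all. How much text is needed to classify the document?

Kelly, Wagner, Tularak and Viswanath [1] formalized this question by letting the alphabet grow as $n^\alpha$ with the blocklength $n$. They showed that memoryless homogeneous sources can be classified exactly when $\alpha<2$, although they can be learned only when $\alpha<1$. Their motivation was natural language.

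Models of language have memory, however, and the memory is structured. A trigram model stores one number for each triple of words. A class-based model [2] or an embedding model [3] stores a short description of each word and combines the descriptions of several recent words. Other models store a number for each pair of words at a given distance, or mix these devices. In each case the large unknown objects are *lookup tables* indexed by a few recent words.

Two approaches suggest themselves. One can learn the tables, or one can treat a whole window of words as a single symbol and count coincidences as in [1]. We show that the best classifier in general does some of each, and we determine exactly what it can achieve.

### A. Contributions

We call the list $\mathcal S=(S_1,\dots,S_m)$ of sets of lags read by the tables an *architecture*. Order the sets by decreasing size, and put $s_j=|S_j|$, $s_{m+1}=0$ and $u_j=|S_1\cup\dots\cup S_j|$. Let the alphabet have size $\Theta(n^\alpha)$, the training sequences length $\Theta(n^\gamma)$, and the test sequence length $n$.

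Our main result (Theorems 1 and 2) concerns homogeneous sources with architecture $\mathcal S$ whose window distributions remain separated in $L_1$. A universally consistent test exists if and only if
$$\alpha<\alpha^*(\mathcal S,\gamma):=\max_{1\le j\le m}\ \min\Big\{\frac{2\gamma}{u_j+s_{j+1}},\ \frac{\gamma+1}{u_j}\Big\}.\tag{1}$$
The $j$th term corresponds to counting coincidences on the symbols read by the $j$ largest tables while searching over the contents of the others. The converse shows that no other strategy does better. Three consequences follow.

1. For some architectures, classification needs only about the square root of the data needed either to visit a constant fraction of the table entries or to see a repeated window.
2. The required test length can fall by a power of the alphabet size when the training exponent crosses a critical value. This does not happen for memoryless sources.
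3. A single test attains (1) for every architecture, without being told the architecture or the length of the memory. It needs only that the two sources can be *told apart* by a function with that architecture, provided they are homogeneous and geometrically mixing.

We also obtain the threshold $\alpha<\gamma$ for geometrically mixing hidden Markov sources with homogeneous emissions and any number of states (Corollary 1).

Finally, we drop homogeneity when $\gamma=1$ (Theorem 3). We determine the threshold exponent when all tables read equally many symbols, and also when $j=1$ minimizes $u_j+s_{j+1}$. For the remaining architectures we obtain only bounds.

### B. Related Work

Classification from training sequences on a fixed alphabet, including Markov sources, goes back to Ziv [4] and Gutman [5]. For memoryless homogeneous sources on growing alphabets, Huang and Meyn [6] extended [1] to unequal lengths. Their condition is the case $\mathcal S=(\{0\})$ of (1). Gerber and Polyanskiy [7] found the trade-off for several classes of memoryless sources, and Jia and Polyanskiy [8] found further trade-offs in Gaussian models.

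For arbitrary memoryless sources the exponent is $3/2$, as in closeness testing [7], [9]–[11]. We use the high-confidence closeness test of [12] in Section V.

Identity testing of unstructured Markov chains is studied in [13], [14]. The closest earlier result for structured memory is due to Huang, Kakade, Kong and Valiant [15]. They showed that distinguishing a two-state hidden Markov source from a uniform one needs a linear number of observations. The converse in Corollary 1 is essentially their phenomenon.

Our test trains a simple rule on part of the data and evaluates it on the rest, as in Gerber, Han and Polyanskiy [16]. Our converse uses a random-sign mixture as in [1], [17], with the signs arranged as a planted parity problem [18]. The resulting polynomial is of the kind studied in [19], [20]. We bound it by iterating the Gaussian linearization used for quadratic forms in [21]. Hiding coincidences behind heavy symbols comes from [9], [10], and in Section V we extend that idea to larger configurations.

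### C. Outline

Section II defines the model. Section III proves (1), and Section IV gives examples and treats hidden Markov sources. Section V concerns inhomogeneous sources, and Section VI concludes. One routine proof is placed in the Appendix.

## II. Definitions and Problem Statement

Fix $\alpha,\gamma>0$. The alphabet $\mathcal A_n$ has size $k=\Theta(n^\alpha)$, and the training length is $N=\Theta(n^\gamma)$. Logarithms are natural, and total variation distance is half the $L_1$ distance. Conditions on sequences of sources are imposed for all sufficiently large $n$. The constants in them do not depend on $n$ and are not known to the classifier. We often drop the subscript $n$.

A *source* $p$ is a stationary process $(W_t)_{t\in\mathbb Z}$ on $\mathcal A_n$. A *window* is a vector $w=(w_0,\dots,w_{\ell-1})$, where $w_i$ is the symbol at lag $i$. We write $w_S=(w_i)_{i\in S}$, and $p^{[\ell]}$ for the law of $(W_0,W_{-1},\dots,W_{-\ell+1})$.

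**Definition 1.** An *architecture* is a list $\mathcal S=(S_1,\dots,S_m)$ of nonempty subsets of $\{0,\dots,d\}$, in nonincreasing order of size, whose union contains $0$. It does not depend on $n$. Put
$$s_j=|S_j|,\qquad s_{m+1}=0,\qquad U_j=S_1\cup\dots\cup S_j,\qquad u_j=|U_j|.$$
A *product feature* is a function $F(w)=\prod_{j}f_j(w_{S_j})$ in which each $f_j$ takes values in $\{-1,1\}$.

**Definition 2.** A sequence of sources $\{p_n\}$ is *tabulated* with architecture $\mathcal S$ if $p_n$ is Markov of order $d$, with transition probabilities $p_n(w_0\mid w_1,\dots,w_d)=P_n(w)/k$ satisfying two conditions.

1. There are positive constants with $\check c\le P_n\le\hat c$.
2. For every $\eta>0$ there is a constant $b$ with the following property. For each $n$ there are tables $g_j:\mathcal A_n^{S_j}\to\{1,\dots,b\}$ and a function $\Psi$ such that
$$\big|P_n(w)-\Psi\big(g_1(w_{S_1}),\dots,g_m(w_{S_m})\big)\big|\le\eta\quad\text{for all }w.$$

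The class $\mathcal C_{\rm tab}(\mathcal S)$ consists of the pairs $\{p_n,q_n\}$ of such sequences for which
$$\liminf_n\big\|p_n^{[d+1]}-q_n^{[d+1]}\big\|_1>0.\tag{2}$$

The tolerance $\eta$ admits tables of bounded vectors of fixed dimension, combined by a uniformly Lipschitz function. In particular, every order-$d$ chain satisfying condition 1 is tabulated with the single set $\{0,\dots,d\}$.

Our tests work on larger classes, in which the architecture describes only the difference between the sources. Let $\beta(t)$ be the total variation distance between the joint law of $(W_i)_{i\le0}$ and $(W_i)_{i\ge t}$ and the product of their laws.

**Definition 3.** The class $\mathcal C_{\rm gen}(\mathcal S)$ consists of the pairs $\{p_n,q_n\}$ in which both sources satisfy
$$\beta(t)\le c_0e^{-t/c_0}\quad\text{for all }t\ge1\tag{3}$$
for some constant $c_0$, and
$$\liminf_n\ \max_F\,\big|\mathbb E_{p_n}F-\mathbb E_{q_n}F\big|>0,\tag{4}$$
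the maximum being over product features. The subclass $\mathcal C_{\rm hom}(\mathcal S)$ consists of the pairs in which both sources also satisfy, for some constant $\hat c\geq 1$,
$$\Pr(W_0=a\mid W_{-1},W_{-2},\dots)\le\hat c/k\quad\text{for all }a.\tag{5}$$

Condition (4) holds whenever some uniformly bounded function of tables with boundedly many values has separated means under the two sources. This is shown in the proof of the next lemma.

**Lemma 1.** $\mathcal C_{\rm tab}(\mathcal S)\subseteq\mathcal C_{\rm hom}(\mathcal S)$.

*Proof:* See the Appendix. ∎

### A. Problem Statement

We observe three independent strings. The training strings $X^N$ and $Y^N$ come from $p_n$ and $q_n$. The test string $Z^n$ comes from $p_n$ under $\mathcal H_0$ and from $q_n$ under $\mathcal H_1$. A test may be randomized and may depend on the alphabet.

**Definition 4.** A sequence of tests is *universally consistent* for a class if, for every pair $\{p_n,q_n\}$ in the class, its error probability tends to zero under both hypotheses.

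## III. Testing of Homogeneous Sources with Memory

### A. Achievability

**Theorem 1.** *There is one sequence of tests, depending only on $n$, $N$ and $\mathcal A_n$, that is universally consistent for $\mathcal C_{\rm hom}(\mathcal S)$ for every architecture $\mathcal S$ with $\alpha<\alpha^*(\mathcal S,\gamma)$.*

Let $\lambda=\log n$ and $\ell=\lceil\log\log\log n\rceil$. The test has three steps.

*Thinning.* From each string keep the windows of length $\ell$ that end at multiples of $\lceil\lambda^2\rceil$. This gives $n'$ test windows. Divide the windows of each training string into two batches of size $N'$. Thus $n'=\Theta(n/\lambda^2)$ and $N'=\Theta(N/\lambda^2)$. Denote the first batches by $(\mathbf x_i)$ and $(\mathbf y_i)$.

*Candidates.* For nonempty $V\subseteq\{0,\dots,\ell-1\}$ put
$$M_V=\min(N',k^{|V|}),\qquad v_V=M_V/k^{|V|}.$$
For $0\le r\le\ell$, call $(V,r)$ *admissible* if
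$$N'v_V\ge\lambda k^r\quad\text{and}\quad n'v_V\ge\lambda.\tag{6}$$
Let $\mathcal G_r$ be the set of functions $\prod_{|S|=r}g_S(w_S)$, where $S$ ranges over subsets of $\{0,\dots,\ell-1\}$ and each $g_S$ takes values $\pm1$. It contains every product of sign tables that each read at most $r$ of these lags, and $\log|\mathcal G_r|\le2^\ell k^r$.

Each admissible $(V,r)$ and each $G\in\mathcal G_r$ give a candidate function $h$, as follows. Partition the windows into *cells* according to the value of $(w_V,G(w))$. For a cell $c$, find the least $i\le M_V$ such that $\mathbf x_i\in c$ or $\mathbf y_i\in c$, and set
$$h=\mathbf 1\{\mathbf x_i\in c\}-\mathbf 1\{\mathbf y_i\in c\}\quad\text{on }c.$$
If there is no such $i$, set $h=0$ on $c$.

*Decision.* Let $\bar h_X$ and $\bar h_Y$ be the averages of $h$ over the second batches, and $\bar h_Z$ its average over the test windows. Select a candidate that maximizes $(\bar h_X-\bar h_Y)/v_V$. Declare $\mathcal H_0$ if and only if $\bar h_Z>(\bar h_X+\bar h_Y)/2$. If there is no candidate, decide arbitrarily.

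By (3), the joint law of the retained windows is within total variation distance
$$(2N+n)\,c_0e^{-(\lambda^2-\ell)/c_0}=o(1)$$
of the law under which they are independent. We therefore assume that they are independent. By (5) and successive conditioning, every value of $w_V$ has probability at most $(\hat c/k)^{|V|}$ under either source.

The first of two lemmas shows that a good partition gives a good candidate.

**Lemma 2.** *Fix $V$, and let $G$ be nonrandom. Let $p_c,q_c$ be the probabilities of the cells, and suppose $\sum_c|p_c-q_c|\ge\epsilon$ for a constant $\epsilon>0$. Then, with probability tending to one,*
$$\mathbb E_ph-\mathbb E_qh\ge\epsilon^2v_V/5 .$$

*Proof:* Write $M=M_V$, $v=v_V$, $\Delta_c=p_c-q_c$ and $\mu=\mathbb E_ph-\mathbb E_qh=\sum_c\Delta_ch(c)$. The pair $(\mathbf x_i,\mathbf y_i)$ meets $c$ with some probability $\pi_c\le p_c+q_c$. Therefore
$$\mathbb E[h(c)]=\Delta_c\sum_{i=0}^{M-1}(1-\pi_c)^i.$$
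Since $(1-\pi_c)^M\le1/(1+M\pi_c)$, the sum is at least $M/(1+M\pi_c)$. There are at most $2k^{|V|}$ cells, so the Cauchy–Schwarz inequality gives
$$\mathbb E\mu\ge M\sum_c\frac{\Delta_c^2}{1+M\pi_c}\ge\frac{M\epsilon^2}{2k^{|V|}+2M}\ge\frac{\epsilon^2v}{4}.$$

Changing one pair $(\mathbf x_i,\mathbf y_i)$ changes $h$ on at most four cells, by at most $2$ on each. It thus changes $\mu$ by at most $8(\hat c/k)^{|V|}$. The Efron–Stein inequality gives $\operatorname{Var}\mu\le32\hat c^{2|V|}v^2/M$. As $M\to\infty$, Chebyshev's inequality finishes the proof. ∎

The second lemma shows that the search does not overfit.

**Lemma 3.** *Fix $0<\eta\le1$. With probability tending to one, every candidate satisfies*
$$|\bar h_X-\mathbb E_ph|\le\eta v_V,\qquad|\bar h_Y-\mathbb E_qh|\le\eta v_V,$$
*and, for the selected candidate, $\bar h_Z$ is within $\eta v_V$ of the mean of $h$ under the source of $Z^n$.*

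*Proof:* Condition on the first batches, which fixes the candidates. Each has $|h|\le1$ and vanishes unless $w_V$ takes one of at most $2M_V$ values. Its second moment under either source is therefore at most $\kappa v_V$, where $\kappa=2\hat c^{\ell}$.

By Bernstein's inequality and (6), either displayed bound fails for a given candidate with probability at most
$$2\exp\Big(-\frac{N'\eta^2v_V^2}{2\kappa v_V+4\eta v_V/3}\Big)\le2\exp\Big(-\frac{\eta^2\lambda k^r}{4\kappa}\Big).$$
There are at most $2^\ell(\ell+1)$ pairs $(V,r)$, and each has at most $\exp(2^\ell k^r)$ candidates. Both $2^\ell$ and $\kappa$ are bounded by powers of $\log\log n$, so the union bound tends to zero.

The selected candidate is independent of the test windows. By Chebyshev's inequality and (6), the last claim fails with probability at most $\kappa/(\eta^2n'v_V)\le\kappa/(\eta^2\lambda)\to0$. ∎

*Proof of Theorem 1:* Since $\alpha<\alpha^*$, there is a $j$ with
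$$2\gamma>\alpha(u_j+s_{j+1})\quad\text{and}\quad\gamma+1>\alpha u_j.$$
Take $V=U_j$ and $r=s_{j+1}$. Because $u_j\ge s_{j+1}$, we also have $\gamma>\alpha r$. Now
$$N'v_V=\min\big(N',\,N'^2/k^{u_j}\big),\qquad n'v_V=\min\big(n',\,n'N'/k^{u_j}\big),$$
so $(V,r)$ is admissible for large $n$.

By (4), there is a constant $0<\epsilon\le1$ such that, for large $n$, some product feature $F=\prod_if_i$ has $|\mathbb E_pF-\mathbb E_qF|\ge\epsilon$. Let $G=\prod_{i>j}f_i\in\mathcal G_r$. Then $F$ is constant on the cells of $(w_V,G(w))$, so Lemma 2 applies to this candidate.

Take $\eta=\epsilon^2/100$ in Lemma 3. With probability tending to one, the selected candidate, with its own set $V$, satisfies
$$\bar h_X-\bar h_Y\ge(\epsilon^2/5-2\eta)v_V=18\eta v_V.$$
On the same event, $\bar h_Z$ is within $2\eta v_V$ of $\bar h_X$ under $\mathcal H_0$, and within $2\eta v_V$ of $\bar h_Y$ under $\mathcal H_1$. The decision is then correct. ∎

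### B. Converse

The converse holds for the smallest of our classes, and for tests that know the architecture.

**Theorem 2.** *If $\alpha\ge\alpha^*(\mathcal S,\gamma)$, then no sequence of tests is universally consistent for $\mathcal C_{\rm tab}(\mathcal S)$.*

Write $U=U_m$, $u=u_m$ and $K=\lfloor k/(2d+2)\rfloor$, and let $[K]=\{1,\dots,K\}$. Fill tables $f_j:[K]^{S_j}\to\{-1,1\}$ with independent fair signs. For $x$ uniform on $[K]^U$, put
$$F(x)=\prod_jf_j(x_{S_j}),\qquad\Lambda=\mathbb E_xF(x).$$
Thus $\Lambda$ is a function of the random tables. The following estimate is the source of the quantities $u_j+s_{j+1}$.

**Lemma 4.** *Let $1\le J\le m$. If $2^jt^2\le K^{u_j+s_{j+1}}$ for all $1\le j<J$, then*
$$\log\mathbb E\,e^{t\Lambda}\le2^{J-2}\,t^2K^{-u_J}.$$

*Proof:* Define
$$R_j=\sum_{z\in[K]^{U_j}}\Big(\mathbb E_x\big[F(x)\mathbf 1\{x_{U_j}=z\}\big]\Big)^2 .$$
Each term is at most $K^{-2u_j}$, so $R_j\le K^{-u_j}$.

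Given the other tables, $\Lambda$ is a linear form in the entries of $f_1$. Its squared coefficients sum to $R_1$, which does not depend on $f_1$. Hence
$$\mathbb Ee^{t\Lambda}\le\mathbb Ee^{t^2R_1/2}.\tag{7}$$

We claim that, for $j<m$,
$$\mathbb Ee^{\tau R_j}\le\mathbb Ee^{2\tau R_{j+1}}\qquad\text{whenever }0\le\tau\le\tfrac14K^{u_j+s_{j+1}}.\tag{8}$$
Condition on all tables other than $f_{j+1}$, and view $f_{j+1}$ as a vector. Then $R_j=\|Af_{j+1}\|_2^2$, where
$$A_{z,z'}=\mathbb E_x\Big[\mathbf 1\{x_{U_j}=z,\ x_{S_{j+1}}=z'\}\prod_{i\ne j+1}f_i(x_{S_i})\Big].$$

The compatible pairs $(z,z')$ are the values of $x_{U_{j+1}}$, so the squared entries of $A$ sum to $R_{j+1}$. The absolute row sums of $A$ are at most $K^{-u_j}$, and its absolute column sums are at most $K^{-s_{j+1}}$. By Schur's test, the eigenvalues $\lambda_i$ of $AA^{\mathsf T}$ therefore satisfy
$$0\le\lambda_i\le K^{-u_j-s_{j+1}},\qquad\sum_i\lambda_i=R_{j+1}.$$

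Let $g$ be a standard Gaussian vector. Using $\cosh y\le e^{y^2/2}$,
$$\mathbb E_{f_{j+1}}e^{\tau\|Af_{j+1}\|_2^2}
=\mathbb E_g\mathbb E_{f_{j+1}}e^{\sqrt{2\tau}\,\langle A^{\mathsf T}g,\,f_{j+1}\rangle}
\le\mathbb E_ge^{\tau\|A^{\mathsf T}g\|_2^2}
=\prod_i(1-2\tau\lambda_i)^{-1/2}.$$
Since $(1-2y)^{-1/2}\le e^{2y}$ for $0\le y\le1/4$, this is at most $e^{2\tau R_{j+1}}$. This proves (8).

Starting from (7), apply (8) with $\tau=2^{j-2}t^2$ for $j=1,\dots,J-1$. Then use $R_J\le K^{-u_J}$. ∎

We next turn independent labelled examples into a stationary source. Identify $(2d+2)K$ of the symbols with triples
$$(\text{type},\ \text{content},\ \text{bit})\in\{0,\dots,d\}\times[K]\times\{-1,1\}.$$
The remaining symbols have no type. An *example* is a pair $(x,y)\in[K]^U\times\{-1,1\}$, consisting of a point and a label.

Given a law $\nu$ on examples, define a source $p_\nu$ as follows. Start with independent uniform symbols. Call time $t$ *active* if the symbol at time $t-i$ has type $i$ for every $i\in U$. For each active $t$, draw a fresh example $(x,y)\sim\nu$. Replace the content at time $t-i$ by $x_i$ for each $i\in U$, and replace the bit at time $t$ by $y$. These replacements never conflict, because a symbol of type $i$ at time $t'$ can be used only by the active time $t'+i$.

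For $|\theta|\le1$, let $\nu_{f,\theta}$ be the law under which $x$ is uniform and $\mathbb E[y\mid x]=\theta F(x)$. Define
$$\tilde F(w)=\mathbf 1\{w_i\text{ has type }i\text{ for all }i\in U\}\cdot\operatorname{bit}(w_0)\cdot F\big((\operatorname{content}(w_i))_{i\in U}\big).$$

**Lemma 5.**

*(a) The source $p_\nu$ is stationary, with $\beta(t)=0$ for $t>2d$. A string of length $L$ from it can be generated from $L+d$ independent examples by a randomized map that does not depend on $\nu$.*

*(b) We have $\tilde F(w)=\prod_j\tilde f_j(w_{S_j})$ for tables $\tilde f_j$ with values in $\{-1,0,1\}$. Moreover $\mathbb E_{p_\nu}\tilde F=(2K/k)^u\,\mathbb E_\nu[yF(x)]$, and $(2K/k)^u\to(d+1)^{-u}$.*

*(c) If $\nu=\nu_{f,\theta}$, then $p_\nu$ is Markov of order $d$, with transition probabilities $(1+\theta\tilde F(w))/k$.*

*Proof:* Attach an independent example to every time, and use it only if that time is active. The symbol at time $t$ then depends only on the initial symbols at times $t-d,\dots,t+d$ and the examples at times $t,\dots,t+d$. This gives (a).

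For (b), let $\tilde f_j$ be $f_j$, evaluated on the contents, times the indicator that the types on $S_j$ are correct. Multiply one table that reads lag $0$ by $\operatorname{bit}(w_0)$. The formula for the mean holds because a time is active with probability $(2K/k)^u$.

In (c) the inserted contents are uniform. Apart from their bits, the symbols are therefore independent and distributed as under the uniform source. Given all this information the bits are independent. A bit is fair unless its time is active, in which case its mean is $\theta F$ evaluated on present and past contents. This gives the stated transition probabilities. ∎

Draw the tables at random, and then draw independent examples from $\nu_{f,\epsilon}$. Let $D_M$ be the relative entropy of the law of the first $M$ examples with respect to the uniform law.

**Lemma 6.** *We have $D_M\le\log\mathbb Ee^{M\epsilon^2\Lambda}$. If $L\le M$, then $D_{M+L}-D_M\le(L/M)D_{3M}$.*

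*Proof:* Let $F'$ be an independent copy of $F$. Under the uniform law, the second moment of the likelihood ratio is
$$\mathbb E\big(1+\epsilon^2\,\mathbb E_x[F(x)F'(x)]\big)^M=\mathbb E(1+\epsilon^2\Lambda)^M\le\mathbb Ee^{M\epsilon^2\Lambda},$$
because $FF'$ has the law of $F$. By Jensen's inequality, $D_M$ is at most the logarithm of this moment.

The increment $D_i-D_{i-1}$ equals $\log(2K^u)$ minus the conditional entropy of the $i$th example given its predecessors. The examples form a stationary sequence, so the increments are nonnegative and nondecreasing. Hence
$$D_{M+L}-D_M\le L(D_{2M}-D_{2M-1})\le(L/M)D_{3M}.\qquad∎$$

*Proof of Theorem 2:* Let $0<\epsilon\le1/4$ be a small constant. Let $p_{f,+}$ and $p_{f,-}$ be the sources built from $\nu_{f,\epsilon}$ and $\nu_{f,-\epsilon}$, and let $p_0$ be the uniform memoryless source. By Lemma 5, any two of these three sources satisfy Definition 2, with constants that do not depend on $f$.

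We will put a prior on such pairs under each hypothesis, so that the two resulting laws of $(X^N,Y^N,Z^n)$ are within total variation distance $1/2$. This suffices. For any test and each large $n$, some pair and some hypothesis then give error probability at least $1/4$. These pairs form a sequence in $\mathcal C_{\rm tab}(\mathcal S)$ on which the test is inconsistent.

The implied constants below do not depend on $\epsilon$.

*Case 1: $2\gamma\le\alpha(u_j+s_{j+1})$ for every $j\le m$.* Take $(p,q)=(p_0,p_{f,+})$ under $\mathcal H_0$ and $(p,q)=(p_{f,+},p_0)$ under $\mathcal H_1$, with $f$ random. Under each hypothesis one training string comes from $p_{f,+}$, and the other two strings are uniform.

We have $N^2=O(K^{u_j+s_{j+1}})$ for every $j$, and in particular $N^2=O(K^{u_m})$. For small $\epsilon$, Lemma 4 applies with $J=m$ and $t=(N+d)\epsilon^2$. Lemma 6 then gives $D_{N+d}=O(\epsilon^4)$. By Lemma 5(a) and Pinsker's inequality, both laws are within $O(\epsilon^2)$ of the law of three uniform strings.

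*Case 2: otherwise.* Let $J$ be the least index with $2\gamma>\alpha(u_J+s_{J+1})$. Since $\alpha\ge\alpha^*$, we must have $\gamma+1\le\alpha u_J$. It follows that $\gamma>1$, that $nN=O(K^{u_J})$, and that $N^2=O(K^{u_j+s_{j+1}})$ for $j<J$.

Take $(p,q)=(p_{f,+},p_{f,-})$ under both hypotheses, with $f$ random. By Lemma 5(a), we may give the classifier examples in place of strings. After negating the labels that come from $q$, it holds $M=2(N+d)$ training examples from $\nu_{f,\epsilon}$. It also holds $L=n+d\le M$ test examples from $\nu_{f,\epsilon}$ or $\nu_{f,-\epsilon}$, according to the hypothesis.

Let $Q$ be the law obtained by replacing the test examples with independent uniform ones. Under $\mathcal H_0$, the relative entropy of the data with respect to $Q$ is $D_{M+L}-D_M$. The same holds under $\mathcal H_1$, because negating the test labels exchanges the hypotheses and preserves $Q$.

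For small $\epsilon$, Lemma 4 applies with $t=3M\epsilon^2$. Lemma 6 gives
$$D_{M+L}-D_M\le\frac LM\,2^{J-2}(3M\epsilon^2)^2K^{-u_J}=O(\epsilon^4).$$
Both laws are thus within $O(\epsilon^2)$ of $Q$.

In either case, a sufficiently small $\epsilon$ completes the proof. ∎

## IV. Consequences for Particular Models

### A. Understanding the Threshold

Define
$$\omega=\min_{1\le j\le m}(u_j+s_{j+1}).\tag{9}$$
When $\gamma=1$, formula (1) reduces to $\alpha^*=2/\omega$. The following table lists some cases, together with the thresholds for general sources proved in Section V. In each row the function that combines the tables is arbitrary.

| Model | Architecture | Homogeneous | General |
|---|---|---|---|
| Memoryless | $\{0\}$ | $2$ | $3/2$ |
| Markov of order $d$ | $\{0,\dots,d\}$ | $2/(d+1)$ | $3/(2d+2)$ |
| Word classes or embeddings, $d\ge1$ | $\{0\},\dots,\{d\}$ | $1$ | $1$ |
| Word pairs, $d=2$ | $\{0,1\},\{0,2\}$ | $2/3$ | $1/2$ |
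| Word pairs, $d\ge3$ | $\{0,1\},\dots,\{0,d\}$ | $1/2$ | $1/2$ |
| Trigrams and classes of older words, $d\ge4$ | $\{0,1,2\},\{3\},\dots,\{d\}$ | $1/2$ | $3/7$ |

The gain from combining search with coincidences can be almost quadratic. Take one table on the lags $\{0,\dots,s-1\}$, and one table on each of the $s$ lags $s,\dots,2s-1$. The model has $\Theta(k^s)$ entries. There are $k^{2s}$ windows, so repeated windows also begin to appear at length $\Theta(k^s)$. Yet $\omega=s+1$, and length $k^{(s+1)/2+\delta}$ suffices for every $\delta>0$.

To see the trade-off between the lengths, write $N=k^\sigma$ and $n=k^\tau$ with $\sigma,\tau>0$. Consistent classification is possible exactly when, for some $j$,
$$2\sigma>u_j+s_{j+1}\quad\text{and}\quad\sigma+\tau>u_j .$$
For $\mathcal S=(\{0,1\},\{0,2\})$ this gives three regimes:

- If $\sigma\le3/2$, no $\tau$ suffices.
- If $3/2<\sigma\le2$, the condition is $\tau>3-\sigma$.
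- If $\sigma>2$, every $\tau>0$ suffices.

The critical test exponent therefore jumps from $1$ to $0$ at $\sigma=2$.

### B. Hidden Markov Sources

Let $\mathcal C_{\rm hmm}$ consist of the pairs of hidden Markov sources with the following properties. The hidden chains are stationary and satisfy (3), and their finite state spaces may grow arbitrarily with $n$. All emission probabilities are at most $\hat c/k$. Finally, $\liminf_n\|p_n^{[L]}-q_n^{[L]}\|_1>0$ for some fixed $L$, which is not known to the classifier.

**Corollary 1.** *A universally consistent test for $\mathcal C_{\rm hmm}$ exists if and only if $\alpha<\gamma$.*

*Proof:* These sources satisfy (3) and (5). Suppose $\|p^{[L]}-q^{[L]}\|_1\ge\epsilon$, and put $P=k^Lp^{[L]}$ and $Q=k^Lq^{[L]}$. By the Cauchy–Schwarz inequality,
$$\epsilon^2\le(\mathbb E_pP-\mathbb E_qP)-(\mathbb E_pQ-\mathbb E_qQ).$$
Conditioning on the hidden states shows that $P/\hat c^L$ and $Q/\hat c^L$ are averages of products of $[0,1]$-valued functions of single symbols. They are therefore averages of product features of $\mathcal S=(\{0\},\dots,\{L-1\})$.

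Some such feature has means differing by at least $\epsilon^2/(2\hat c^L)$, so the pair lies in $\mathcal C_{\rm hom}(\mathcal S)$. The term $j=1$ in (1) is at least $\gamma$. Theorem 1 now gives achievability.

For the converse take $\mathcal S=(\{0\},\{1\})$, for which $\alpha^*=\gamma$. The sources in the proof of Theorem 2 have transition probabilities $(1+\theta\tilde f_1(w_0)\tilde f_2(w_1))/k$, where $|\theta|\le1/4$ and $\sum_a\tilde f_1(a)=0$.

Generate such a source as follows. After $W_t$, draw a sign $B_t$ with mean $\tilde f_2(W_t)/2$. Then draw $W_{t+1}$ from $(1+2\theta B_t\tilde f_1)/k$. The signs form a Markov chain with transition probabilities in $[1/4,3/4]$. Given the signs, the symbols are independent, and the law of $W_t$ is proportional to
$$\big(1+2\theta B_{t-1}\tilde f_1(a)\big)\big(1+B_t\tilde f_2(a)/2\big)\in[1/4,\,9/4].$$
This is a hidden Markov source with the four states $(B_{t-1},B_t)$ and emission probabilities at most $9/k$. The hard pairs therefore lie in $\mathcal C_{\rm hmm}$. ∎

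## V. Testing of Inhomogeneous Sources with Memory

We now remove (5), so that the symbol probabilities are arbitrary. Recall $\omega$ from (9), and put
$$\omega'=\min_{1\le j\le m}(2u_j+s_{j+1}).$$

**Theorem 3.** *Let $\gamma=1$, and consider the class $\mathcal C_{\rm gen}(\mathcal S)$.*

*(a) If $\alpha<3/\omega'$, a universally consistent test exists.*

*(b) If $\alpha>3/(s_1+\omega)$, none exists.*

*(c) If $s_1=\dots=s_m$ and $\alpha>3/\omega'$, none exists.*

We always have $s_1+\omega\le\omega'\le2s_1+s_2$. The threshold exponent is therefore $3/\omega'$ whenever $\omega=s_1+s_2$ or all the sets have the same size. These cases cover every row of the table in Section IV.

### A. Achievability

We use the following result of Diakonikolas, Gouleakis, Kane, Peebles and Price.

**Lemma 7** ([12])**.** *There is a test that distinguishes equal distributions on $A$ points from distributions at total variation distance at least $\epsilon$, with error probability at most $\delta$, using*
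$$O\Big(\frac{A^{2/3}\log^{1/3}(1/\delta)}{\epsilon^{4/3}}+\frac{A^{1/2}\log^{1/2}(1/\delta)+\log(1/\delta)}{\epsilon^2}\Big)$$
*independent samples from each.*

*Proof of Theorem 3(a):* Let $j$ attain $\omega'$. Thin $X^N$ and $Z^n$ as in Section III-A, so that their windows may be treated as independent. There are at most $\exp(mk^{s_{j+1}})$ products $G=\prod_{i>j}f_i(w_{S_i})$ of sign tables. For each one, apply Lemma 7 to the two samples of $(w_{U_j},G(w))$, with
$$A=2k^{u_j},\qquad\epsilon=1/\log n,\qquad\log(1/\delta)=mk^{s_{j+1}}+\log n .$$
Since $u_j\ge s_{j+1}$, the number of windows needed is at most $k^{\omega'/3}$ times a power of $\log n$. This many are available for large $n$.

Declare $\mathcal H_1$ if any of the tests rejects equality. Under $\mathcal H_0$ the union bound gives error probability at most $1/n$. Under $\mathcal H_1$, condition (4) supplies a $G$ for which the distance is bounded away from zero, and its test rejects with probability at least $1-\delta$. ∎

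### B. Converse

We add to both sources a common background that imitates every small pattern of coincidences.

Fix an integer $B\ge2$. A *random box* consists of $B$ independent uniform elements of $[K]$ for each coordinate $i\in U$. A draw from the box chooses, independently in each coordinate, one of these $B$ elements uniformly.

Let $L=2N+n+3d$ and $M=2L$. Take $T$ independent random boxes, where $T$ is Poisson with mean $M$. Take independent random tables as in Section III-B. Define laws $\nu_+$ and $\nu_-$ on examples as follows.

- With probability $M/(M+T)$, the example is a *signal*: $x$ is uniform and $y=\pm F(x)$.
- Otherwise, $x$ is drawn from a uniformly chosen box and $y$ is a fair sign.

Given the tables and boxes, draw a Poisson$(M+T)$ number $R$ of examples from $\nu_+$. Then the number of signals is Poisson$(M)$, and each box independently contributes a Poisson$(1)$ number of examples. Let $\mathbf x=(x^1,\dots,x^R)$ be the points, and let $\xi\subseteq[R]$ be the set of indices of the signals.

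For $A\subseteq[R]$, count the repeated coordinate values by
$$\rho(A)=\sum_{i\in U}\Big(|A|-\big|\{x^a_i:a\in A\}\big|\Big).$$

**Lemma 8.** *Let $C=eB^{uB}$. If $A_1,\dots,A_r$ are disjoint nonempty subsets of $[R]$, each of size at most $B$, then*
$$\Pr(A_1\cup\dots\cup A_r\subseteq\xi\mid\mathbf x)\le\prod_{l=1}^rC\,M^{|A_l|-1}K^{-\rho(A_l)}.$$

*Proof:* An *explanation* of $\mathbf x$ consists of $\xi$ and the partition of the other indices into groups that came from the same box. The numbers of groups of sizes $a=1,2,\dots$ are independent Poisson variables with means $M/(e\,a!)$. They are also independent of $|\xi|$.

If there are $t_a$ groups of size $a$, the explanation is uniform over $R!/\big(|\xi|!\prod_a(a!)^{t_a}t_a!\big)$ possibilities. Consequently, given $\mathbf x$, the probability of an explanation is proportional to
$$(MK^{-u})^{|\xi|}\prod_{\text{groups }A}\frac Me\,\varphi(A).\tag{10}$$
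Here $\varphi(A)$ is the probability that $|A|$ draws from a fresh random box produce $(x^a)_{a\in A}$ in order.

Suppose $|A|\le B$. One way to produce these points is for the box to begin, in each coordinate, with the distinct values required, and for each draw to choose the right ones. Hence
$$\varphi(A)\ge K^{-(u|A|-\rho(A))}B^{-uB}.$$

Given an explanation with $\bigcup_lA_l\subseteq\xi$, remove each $A_l$ from $\xi$ and make it a new group. This map is injective. It multiplies (10) by at least $\prod_lC^{-1}M^{1-|A_l|}K^{\rho(A_l)}$. The images have total conditional probability at most one, which gives the bound. ∎

*Proof of Theorem 3(b) and (c):* Call $I\subseteq[R]$ *even* if, for every $j$, each value occurs an even number of times among $(x^a_{S_j})_{a\in I}$. Averaging over the tables gives
$$\mathbb E\Big[\prod_{a\in I}y^a\,\Big|\,\mathbf x\Big]=\mathbf 1\{I\text{ even}\}\Pr(I\subseteq\xi\mid\mathbf x).$$
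Let $\chi^2(\mathbf x)$ be the chi-squared divergence of the conditional law of the labels from that of fair signs. By Parseval's identity,
$$1+\mathbb E\chi^2(\mathbf x)=\mathbb E\sum_{I\text{ even}}\Pr(I\subseteq\xi\mid\mathbf x)^2=\mathbb E\sum_{I\subseteq\xi,\ I\text{ even}}\Pr(I\subseteq\xi\mid\mathbf x).\tag{11}$$

It suffices to show that (11) tends to $1$. Indeed, $\Pr(R\ge L)\to1$. The law of $L$ examples from $\nu_+$, averaged over the tables and boxes, is then within $o(1)$ of the law with the same points and fair labels. The latter law is unchanged when any fixed set of labels is negated.

Take $(p,q)=(p_{\nu_+},p_{\nu_-})$. By Lemma 5(a), the averaged laws of the data under the two hypotheses are within $o(1)$ of each other. Since $\Pr(T\le2M)\to1$, every test has, for large $n$, error probability at least $1/4$ for some hypothesis and some realization with $T\le2M$.

For such a realization $\mathbb E_{\nu_\pm}[yF(x)]=\pm M/(M+T)$, and $M/(M+T)\ge1/3$. The function $\tilde F$ is an average of product features. Lemma 5 thus shows that the chosen pairs satisfy (3) and (4), so they form a sequence in $\mathcal C_{\rm gen}(\mathcal S)$. It remains to bound (11).

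*Part (b).* Take $B=2$. An even set splits into pairs whose points agree on $S_1$. By Lemma 8,
$$\Pr(I\subseteq\xi\mid\mathbf x)\le\theta^{|I|},\qquad\theta^2=CMK^{-s_1}.$$
Hence (11) is at most
$$\mathbb E\sum_{I\subseteq\xi}\theta^{|I|}\prod_{a\in I}F(x^a)=\mathbb E\prod_{a\in\xi}\big(1+\theta F(x^a)\big)=\mathbb Ee^{M\theta\Lambda}.$$
The hypothesis gives $(M\theta)^2=CM^3K^{-s_1}=o(K^\omega)$. Since $\omega\le u_j+s_{j+1}$ for all $j\le m$, Lemma 4 with $J=m$ shows that the right side tends to $1$.

*Part (c).* Let $s$ be the common size. Then $\omega'=\min(3s,2u)$, so the hypothesis gives $\alpha s>1$ and $2\alpha u>3$. In particular $M^3K^{-2u}\to0$. Choose the constant $B$ so large that $M(MK^{-s})^B\to0$.

Join two indices if their points agree on some $S_j$. An even set is the disjoint union of its connected components, and each component is even. Give a component $A$ the weight
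$$W(A)=\begin{cases}CM^{|A|-1}K^{-\rho(A)},&|A|\le B,\\1,&|A|>B.\end{cases}$$
By Lemma 8, $\Pr(I\subseteq\xi\mid\mathbf x)$ is at most the product of the weights of the components of $I$.

Enlarge the last sum in (11) to run over all collections of disjoint connected even subsets of $\xi$. The signals are a Poisson$(M)$ number of independent uniform points. The formula for Poisson factorial moments therefore bounds (11) by $\exp\big(\sum_{a\ge2}e_a\big)$, where
$$e_a=\frac{M^a}{a!}\,\mathbb E\big[W([a])\,\mathbf 1\{[a]\text{ is connected and even}\}\big]$$
and the expectation is over $a$ independent uniform points.

Suppose $a\le B$. Order a connected even set so that every index after the first is joined to an earlier one. Each of the $a-2$ middle points repeats at least $s$ earlier coordinate values. The last point repeats all $u$, because the set is even. Thus $\rho\ge(a-2)s+u$.

There are boundedly many patterns of equalities among the coordinates, and a pattern with $\rho$ repeats has probability at most $K^{-\rho}$. Therefore
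$$e_a=O\big(M^{2a-1}K^{-2(a-2)s-2u}\big)=O\big(M^3K^{-2u}(MK^{-s})^{2(a-2)}\big)\to0.$$

For $a>B$, a union bound over spanning trees bounds the probability of connectedness by $a^{a-2}(mK^{-s})^{a-1}$. Hence
$$\sum_{a>B}e_a\le eM\sum_{a>B}\big(e\,mMK^{-s}\big)^{a-1}\to0$$
by the choice of $B$. So (11) tends to $1$. ∎

## VI. Conclusions and Future Work

For homogeneous sources built from a fixed architecture of lookup tables, the permissible alphabet growth is determined by the sizes of the index sets and of their successive unions. An optimal strategy counts coincidences on the largest tables and searches over the rest. The quadratic threshold of [1] is the case of one table that reads one symbol.

Three questions remain open.

- For inhomogeneous sources, the bounds of Theorem 3 do not always meet. For $\mathcal S=(\{0,1,2,3\},\{0,4\})$ they place the threshold between $3/10$ and $1/3$. We have also not treated unequal lengths for these sources.
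- Our search takes exponential time. Architectures made of three or more singletons contain planted parity problems that are believed to be computationally hard near the information threshold [18]. The threshold for efficient classifiers may therefore be lower than (1).
- We have held the architecture and the number of values per table fixed. Letting them grow with $n$ would bring the model closer to large language models.

## Appendix: Proof of Lemma 1

Condition (5) is immediate. For (3), run two copies of one chain from arbitrary pasts. At each step they can be made to emit a common uniform symbol with probability $\check c$. After $d+1$ consecutive such steps they agree forever. The probability that they have not merged after $t$ steps is therefore at most
$$(1-\check c^{\,d+1})^{\lfloor t/(d+1)\rfloor}.\tag{12}$$
This gives (3).

To prove (4), let $\delta_n$ be the total variation distance between the two next-symbol distributions, averaged over a past drawn from $p_n$. Start both chains from such a past, and couple them maximally while they agree. They disagree within $t$ steps with probability at most $t\delta_n$.

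The first chain is stationary. By (12), the last window of the second converges to $q_n^{[d+1]}$ as $t\to\infty$, uniformly in $n$. Taking $t$ to be a large constant, (2) shows that $\delta_n\ge\delta$ for some constant $\delta>0$ and all large $n$.

Let $P_n/k$ and $Q_n/k$ be the two transition kernels, and put $H=\log(P_n/Q_n)$. The inequalities of Pinsker and Jensen give $\mathbb E_pH\ge2\delta^2$, while $\mathbb E_qH\le0$.

Use the approximations in Definition 2 with $\eta=\check c\,\delta^2/4$, clipped to $[\check c,\hat c]$, and let $H'$ be the logarithm of their ratio. Then
$$|H-H'|\le2\eta/\check c,\qquad|H'|\le\log(\hat c/\check c),\qquad\mathbb E_pH'-\mathbb E_qH'\ge\delta^2 .$$

Pair the two tables on each $S_j$. This makes $H'$ a function of $m$ tables $g_j$, each with at most $b^2$ values. So $H'$ is a linear combination, with bounded coefficients, of at most $b^{2m}$ functions of the form $\prod_j\mathbf 1\{g_j(w_{S_j})=a_j\}$. Each indicator equals $(1+f_j)/2$ for a sign table $f_j$, so each of these functions is an average of product features. Some product feature therefore has means differing by at least $\delta^2/\big(b^{2m}\log(\hat c/\check c)\big)$, which proves (4). ∎
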